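# Optimal Complexity of Successive Linear Programming for a Given Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-tolerant trust-region methods describe noise by a bound on its size, and stochastic gradient methods describe it by its variance. Hansknecht, Kirches, and Manns have shown that a bound suffices to steer successive linear programming into a critical region of a composite objective. Their experiments draw the noise from specific distributions, however, and neither description tells how hard such a problem is.

We determine, up to logarithmic factors, how many evaluations are needed to reach criticality $\delta$ under a given noise distribution. If the entries of the Jacobian are perturbed independently according to any bounded unimodal density on an interval, the answer is $\delta^{-2}/h(\delta)$, where $h(\delta)$ is the squared Hellinger distance between the density and its translate by $\delta$. For uniform entries this is $\delta^{-3}$, which improves on the rate $\delta^{-4}$ of stochastic gradient methods. For noise that is uniform on a ball, the answer is $\min(\sqrt n\,\delta^{-3},\delta^{-4})$.

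The upper bounds are attained by a successive linear programming algorithm that needs neither the density nor a stabilization parameter. The lower bounds hold for all randomized algorithms as soon as the dimension $n$ is of order $\log^2(1/\delta)$. They follow from one theorem that applies to every noise distribution.

## 1 Introduction

Exact penalty functions, minimax problems, and fitting problems with $\ell^1$ or total variation regularization are all instances of

$$\min_{x\in\mathbb R^n}\ \phi(x):=\omega(F(x)), \tag{P}$$

where $\omega:\mathbb R^p\to\mathbb R$ is convex and polyhedral and $F:\mathbb R^n\to\mathbb R^p$ is smooth. Successive linear programming [3] minimizes a linearization of (P) over a polyhedral trust region. The reduction

$$\Psi(x):=\phi(x)-\min_{\|d\|_{\rm LP}\le1}\omega\big(F(x)+F'(x)d\big)$$

vanishes exactly at the critical points. With exact data, $O(\delta^{-2})$ evaluations suffice to reach $\Psi\le\delta$ [4]. We ask how many are needed when an evaluation at $x$ returns

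$$F(x)+\zeta\qquad\text{and}\qquad F'(x)+\Xi, \tag{1}$$

where $\zeta$ and $\Xi$ are drawn afresh and independently from fixed distributions.

**Noisy functions.** One line of work assumes only that $\|\zeta\|\le\varepsilon_F$ and $\|\Xi\|\le\varepsilon_{F'}$. Following Sun and Nocedal [2], Hansknecht, Kirches, and Manns [1] stabilize the acceptance test and obtain convergence to a critical region of (P). Its size depends on a parameter whose choice they leave open. For constrained problems see [5–7], and for a survey see [8]. The experiments in [1] use random noise, which is either uniform on a ball or, in the image example and up to clipping, uniform in each entry. For such noise every $\delta>0$ is attainable, and the question is at what cost.

A second line of work assumes mean zero and bounded variance. In the smooth case, stochastic gradient descent then needs $O(\delta^{-4})$ evaluations [9]. Composite problems are treated in [13, 14]. The rate $\delta^{-3}$ of variance reduction [15] requires evaluations at two points with the same random seed, which (1) does not offer. Arjevani et al. [10] prove that $\delta^{-4}$ is optimal in the worst case. They design the noise together with the function, so their bound does not apply to a prescribed distribution. The lower bounds of Drori and Shamir [12] concern stochastic gradient descent and its variants only. We are not aware of earlier work that determines the complexity of non-convex optimization as a function of the noise distribution.

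**Contribution.** We obtain the following complexities, up to logarithmic factors, for all $n\ge C\log^2(1/\delta)$ (Theorem 4.5). The size of the noise is the same in every row.

| Noise in the Jacobian | Evaluations needed and sufficient |
|---|---|
| independent entries, any bounded unimodal density | $\delta^{-2}/h(\delta)$ |
| independent uniform entries | $\delta^{-3}$ |
| independent entries, density $\propto(1-s^2)^a$, $a\ge0$ | $\delta^{-3-\min(a,1)}$ |
| uniform on a ball | $\min(\sqrt n\,\delta^{-3},\ \delta^{-4})$ |

In each case the complexity is the noiseless iteration count times the cost of estimating one Jacobian to accuracy $\delta$. Sharing samples between iterates, momentum, and the use of function values can therefore save only logarithmic factors.

The main work is the lower bound, Theorem 4.3, which holds for arbitrary distributions. It shows that an algorithm must extract of the order of $n$ bits from signals of size $\delta$, and must do so almost $\delta^{-2}$ times in succession. The chain constructions of [10, 11] require $n\gtrsim\delta^{-2}$, so they cannot reach the regime in which the ball has complexity $\sqrt n\,\delta^{-3}$. We use a recursive construction that reuses the same coordinates at every stage.

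Several ingredients are classical.

- Densities with sharp edges permit fast estimation, at rates governed by the Hellinger distance [16, 17]. Recent adaptive estimators are given in [18], and gradient methods tuned to a regular noise density go back to [19].
- Our step is of conditional gradient type [20], and we track $F$ by linearization as in [21].
- The lower bound borrows hidden random directions from [10, 11] and the view of an oracle as a channel from [22]. Its recursion is reminiscent of the Klee–Minty cube [23].

**Structure of the Remainder.** Section 2 presents the algorithm and Section 3 bounds its complexity. Section 4 proves the lower bound and combines the two results. Section 5 concludes. The appendices contain the proofs for the estimators and the estimations for the individual distributions.

## 2 A Distribution-adaptive Successive Linear Programming Algorithm

We consider two models for the noise in the Jacobian. Both satisfy $\|\Xi\|_F\le\varepsilon_{F'}$ in the Frobenius norm.

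- *Ball noise.* $\Xi$ is uniform on $\{\|\Xi\|_F\le\varepsilon_{F'}\}$.
- *Entrywise noise.* $\Xi_{ij}=\varepsilon_{F'}\xi_{ij}/\sqrt{np}$. The $\xi_{ij}$ are independent with mean zero and a common unimodal density $\varrho\le B$ supported in $[-1,1]$, where $B\ge1$. The algorithm knows $B$ but not $\varrho$.

The algorithm also uses a Lipschitz constant $L$ of $F'$, a bound $\Gamma$ on the initial optimality gap, and a failure probability $\eta\in(0,1)$. For $\delta\le\min(L,\Gamma,\varepsilon_{F'})$ we set

$$r:=\frac{\delta}{20},\quad t:=\frac r{3\varepsilon_{F'}},\quad \kappa:=\Big\lceil\frac Lr\Big\rceil,\quad K:=\Big\lceil\frac{\Gamma\kappa}r\Big\rceil+1,\quad \Lambda:=\Big\lceil C_0\log\frac{2npKB}{t\eta}\Big\rceil .$$

Here $C_0$ is a sufficiently large absolute constant, and $B=1$ for ball noise.

**Estimators.** The *sample means* of $F(x)$ and $F'(x)$ are averages of $\Lambda\lceil\varepsilon_F^2/r^2\rceil$ and $\Lambda\lceil\varepsilon_{F'}^2/r^2\rceil$ evaluations, respectively. They are too expensive to be formed in every iteration, so we use the following *Jacobian estimates*.

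For ball noise with $r\sqrt{np}\le\varepsilon_{F'}$, the estimate is the center of the smallest ball containing $\Lambda\lceil\sqrt{np}\,\varepsilon_{F'}/r\rceil$ noisy Jacobians. For ball noise with larger $r$, it is the sample mean.

For entrywise noise, we learn the shape of the density once at the initial point $x_0$ and afterwards estimate only how far it has moved. Each entry is treated separately and measured in units of $\varepsilon_{F'}/\sqrt{np}$. Given a batch size $m$, let $b:=1/(100Bm)$.

1. *Calibration.* Take $M:=\Lambda\lceil Bm^2+t^{-2}\rceil$ observations $Z_1,\dots,Z_M$ at $x_0$. Store their mean $\bar Z$ and the empirical distribution $\hat\pi$ of the integers $\lfloor Z_i/b\rfloor$.
2. *Estimate at $x$.* From a batch of observations $Y_1,\dots,Y_m$ at $x$, compute
$$\hat\jmath\in\arg\max_{j\in\mathbb Z}\ \prod_{i=1}^m\hat\pi\big(\lfloor Y_i/b\rfloor-j\big).$$
Return the median of $\bar Z+b\hat\jmath$ over $\Lambda$ batches.

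**Algorithm.** Algorithm 1 solves the linear program on the unit trust region and moves a fixed fraction of the way. It estimates the value of $F$ only once every $\kappa$ iterations. The batch size is found by doubling and has no effect for ball noise.

> **Algorithm 1.** For $m=1,2,4,\dots$ carry out the following round.
>
> 1. Set $x_0=0$. For entrywise noise, calibrate.
> 2. For $k=0,\dots,K-1$:
>    - Compute the Jacobian estimate $J_k$ at $x_k$.
>    - If $\kappa$ divides $k$, let $z_k$ be the sample mean of $F(x_k)$. Otherwise let $z_k=z_{k-1}+J_{k-1}d_{k-1}/\kappa$.
>    - Compute $d_k\in\arg\min_{\|d\|_{\rm LP}\le1}\omega(z_k+J_kd)$.
>    - If $\omega(z_k)-\omega(z_k+J_kd_k)\le8r$ or $k=K-1$, set $\bar x=x_k$ and go to Step 3.
>    - Set $x_{k+1}=x_k+d_k/\kappa$.
> 3. Compute the sample means $\bar z$ and $\bar J$ at $\bar x$. If $\omega(\bar z)-\min_{\|d\|_{\rm LP}\le1}\omega(\bar z+\bar Jd)\le17r$, return $\bar x$.

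## 3 Complexity Analysis of Algorithm 1

We state the assumptions in Section 3.1, bound the errors of the estimators in Section 3.2, and count evaluations in Section 3.3. Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm it induces, and $C$ denotes absolute constants whose value may change.

### 3.1 Standing Assumptions and the Hellinger Modulus

**Assumption 1.** The function $\omega$ is convex, polyhedral, and $1$-Lipschitz. The Jacobian $F'$ is $L$-Lipschitz, and $\phi(0)-\inf\phi\le\Gamma$.

**Assumption 2.** The trust-region norm satisfies $\|d\|\le\|d\|_{\rm LP}\le\sqrt n\,\|d\|_\infty$.

**Assumption 3.** The value noise has mean zero and satisfies $\|\zeta\|\le\varepsilon_F$, where $\varepsilon_F>0$.

The Lipschitz constant of $\omega$ is a normalization. Assumption 2 covers the usual box, scaled to fit into the unit ball, as well as the ball itself. Its second inequality is needed only for the lower bound.

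We write $H(\varrho_1,\varrho_2):=\|\sqrt{\varrho_1}-\sqrt{\varrho_2}\|_{L^2}$ for the Hellinger distance and $\varrho_s:=\varrho(\cdot-s)$. The *Hellinger modulus* of entrywise noise is

$$h(s):=H^2(\varrho,\varrho_s).$$

We use the following properties.

**Lemma 3.1.** *The function $h$ is even and nondecreasing on $[0,\infty)$. For $s\in\mathbb R$ and $0<\tau\le1$,*

$$h(s)\le(1+|s|/\tau)^2\,h(\tau)\qquad\text{and}\qquad \tau^2/5\le h(\tau)\le2B\tau .$$

The proof is given in Appendix A.

### 3.2 Accuracy of the Estimators

Let $\eta':=\eta/(6npK\Lambda)$. The mean of $N$ independent centered vectors of norm at most $\varepsilon$ has norm greater than $r$ with probability at most $2\exp(-Nr^2/(2\varepsilon^2))$ [24]. Hence each sample mean has error at most $r$ with probability at least $1-\eta'$. The Jacobian estimates reach the same accuracy.

**Lemma 3.2.** *For ball noise, the Jacobian estimate $J$ at any $x$ satisfies $\|J-F'(x)\|_F\le r$ with probability at least $1-\eta'$.*

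**Lemma 3.3.** *For entrywise noise, let $\Lambda/h(t)\le m\le2\Lambda/h(t)$. With probability at least $1-2np\eta'$, the calibration has the following property. At any $x$, the Jacobian estimate $J$ computed from fresh evaluations satisfies $\|J-F'(x)\|_F\le r$ with probability at least $1-np\eta'$.*

Both proofs are given in Appendix A.

### 3.3 Upper Bound on the Number of Evaluations

We first show that a round with accurate estimates succeeds.

**Lemma 3.4.** *If all Jacobian estimates and sample means in Step 2 of a round have error at most $r$, then $\Psi(\bar x)\le14r$.*

*Proof.* Every step has length at most $1/\kappa$, and $L/\kappa\le r$. Fewer than $\kappa$ steps have been taken since the last sample mean, so

$$\|z_k-F(x_k)\|\le r+\kappa\Big(\frac r\kappa+\frac L{2\kappa^2}\Big)\le\frac52r .$$

For $\|d\|_{\rm LP}\le1$, the estimated reduction $\omega(z_k)-\omega(z_k+J_kd)$ therefore differs by at most $6r$ from the true reduction $\phi(x_k)-\omega(F(x_k)+F'(x_k)d)$. If the estimated reduction at $d_k$ is at most $8r$, we obtain $\Psi(x_k)\le14r$.

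Otherwise the true reduction at $d_k$ exceeds $2r$. The convexity of $\omega$ then gives

$$\phi(x_{k+1})\le\omega\big(F(x_k)+F'(x_k)d_k/\kappa\big)+\frac L{2\kappa^2}\le\phi(x_k)-\frac{2r}\kappa+\frac r{2\kappa}<\phi(x_k)-\frac r\kappa .$$

Since $(K-1)r/\kappa\ge\Gamma$, this cannot happen for all $k<K-1$. ∎

**Theorem 3.5.** *Let Assumptions 1–3 hold and $\delta\le\min(L,\Gamma,\varepsilon_{F'})$. With probability at least $1-\eta$, Algorithm 1 returns a point with $\Psi\le\delta$ after at most*

$$C\Lambda^3\Big(\frac{\Gamma L}{\delta^2}\,N_\delta+\frac{\Gamma\varepsilon_F^2}{\delta^3}+\frac{\varepsilon_{F'}^2}{\delta^2}+N_{\rm cal}\Big)$$

*evaluations, where*

- *$N_\delta=1/h(\delta/\varepsilon_{F'})$ and $N_{\rm cal}=BN_\delta^2$ for entrywise noise,*
- *$N_\delta=\min(\sqrt{np}\,\varepsilon_{F'}/\delta,\ \varepsilon_{F'}^2/\delta^2)$ and $N_{\rm cal}=0$ for ball noise.*

*Proof.* For ball noise let $m^*=1$. For entrywise noise let $m^*$ be the first power of two with $m^*\ge\Lambda/h(t)$. Then $m^*\le2\Lambda/h(t)\le10\Lambda/t^2$, so there are at most $\Lambda$ rounds with $m\le m^*$.

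The error bounds of Section 3.2 hold conditionally on the past. By a union bound, with probability at least $1-\eta$, all sample means in these rounds and all Jacobian estimates in round $m^*$ have error at most $r$. The quantity tested in Step 3 is then within $3r$ of $\Psi(\bar x)$. Any returned point thus has $\Psi\le20r=\delta$. By Lemma 3.4, a point is returned in round $m^*$ at the latest.

A round uses $K\le C\Gamma L/\delta^2$ Jacobian estimates, at most $C\Gamma/\delta$ sample means of $F$, one sample mean of $F'$, and at most one calibration. For entrywise noise an estimate costs $\Lambda m$ evaluations, and $h(\delta/\varepsilon_{F'})\le Ch(t)$ by Lemma 3.1. Summing over the rounds gives the claim. ∎

## 4 Lower Bounds on the Number of Evaluations

We construct a family of hard functions in Section 4.1. In Section 4.2 we derive a lower bound for arbitrary noise, and in Section 4.3 we show that it matches Theorem 3.5.

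### 4.1 A Recursive Family of Hard Functions

Each function contains hidden vectors, which we call *keys*, that have to be found in a fixed order. A function of level $\ell$ presents two functions of level $\ell-1$ on the same coordinates, one after the other. Solving the first reveals a key that switches to the second. Thus the number of keys doubles with each level, while only two blocks of coordinates are added.

Fix smooth nonincreasing functions $\sigma,\beta,\chi:[0,\infty)\to[0,\infty)$ that are constant near $0$ and satisfy

- $\sigma=1$ on $[0,1]$ and $\sigma=0$ on $[2,\infty)$,
- $\beta'\le-7$ on $[1,2]$ and $\beta=0$ on $[3,\infty)$,
- $\chi'\le-7$ on $[1,7]$ and $\chi=0$ on $[8,\infty)$.

Let $E:=\max(\beta(0),\chi(0))$ and $\rho_\ell:=2^{\ell/2}$. A key of level $\ell$ is a vector $v$ with $\|v\|=6$ that belongs to a block $y$ of variables. We write

$$\sigma_v(y):=\sigma(\|y/\rho_\ell-v\|)$$

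and define $\beta_v$ and $\chi_v$ in the same way. A point *hits* $v$ if its block $y$ satisfies $\|y/\rho_\ell-v\|\le3$. Near a point that does not hit $v$, both $\sigma_v$ and $\beta_v$ vanish.

Given block sizes $n_0\ge n_1$, let $X_0:=\mathbb R^{n_0}$ and $X_\ell:=X_{\ell-1}\times\mathbb R^{n_1}\times\mathbb R^{n_1}$. We define pairs of functions $(g,\gamma)$ on $X_\ell$ with

$$0\le\gamma\le1\qquad\text{and}\qquad0\le g\le D_\ell:=(3\ell+1)E\,2^\ell .$$

A pair of level $0$ has one key $u$ and is given by $g=\chi_u$ and $\gamma=\sigma_u$.

For $\ell\ge1$, write the points of $X_\ell$ as $(x,y,z)$. Take two pairs $(g_1,\gamma_1)$ and $(g_2,\gamma_2)$ of level $\ell-1$, each with its own keys. Take also keys $v$ and $w$ of level $\ell$ for the blocks $y$ and $z$. With $\bar D:=D_{\ell-1}+E\rho_\ell^2$, set

$$
\begin{aligned}
A_1&:=g_1(x)+\rho_\ell^2\,\gamma_1(x)\chi_v(y),\\
A_2&:=g_2(x)+\rho_\ell^2\,\gamma_2(x)\chi_w(z),\\
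g&:=\big(1-\sigma_v(y)\big)A_1+\sigma_v(y)\big(\bar D+A_2\big)+\rho_\ell^2\,\beta_v(y),\\
\gamma&:=\sigma_w(z).
\end{aligned}\tag{2}
$$

Then $0\le A_1,A_2\le\bar D$, and hence $0\le g\le2\bar D+E\rho_\ell^2=D_\ell$. The hard function of level $q\ge1$ is

$$f:=\tfrac12\|\cdot\|^2-g .$$

The first lemma shows that $f$ is smooth and that its gradient is small only where $\gamma=1$.

**Lemma 4.1.** *Let $(g,\gamma)$ be a pair of level $\ell$.*

*(a) $\|\nabla^2g\|\le C(\ell+1)^2$ everywhere.*

*(b) For every $\lambda\ge0$, the gradient of $\frac12\|\cdot\|^2-g-\lambda\gamma$ has norm at least $1$ at all points with $\gamma<1$.*

*Proof.* (a) For a key of level $\ell$, the first and second derivatives of $\sigma_v,\beta_v,\chi_v$ have norms at most $C/\rho_\ell$ and $C/\rho_\ell^2$. As $\rho_\ell^2=2\rho_{\ell-1}^2$, the three terms in (2) that carry the factor $\rho_\ell^2$ have gradients of norm at most $C\rho_\ell$ and Hessians of norm at most $C$.

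Let $G_\ell$ and $M_\ell$ be the suprema of $\|\nabla g\|$ and $\|\nabla^2g\|$ over all pairs of level $\ell$. The functions $g_1$ and $g_2$ enter (2) through a convex combination, so the product rule gives

$$G_\ell\le G_{\ell-1}+C\rho_\ell+\frac{CD_\ell}{\rho_\ell},\qquad M_\ell\le M_{\ell-1}+C+\frac{CG_{\ell-1}}{\rho_\ell}+\frac{CD_\ell}{\rho_\ell^2}.$$

Since $\rho_\ell$ grows geometrically, the first recursion yields $G_\ell\le C(\ell+1)\rho_\ell$. The second then yields $M_\ell\le M_{\ell-1}+C\ell$, which proves (a).

(b) Consider a key $v$ of level $\ell$ and numbers $a_1,a_2,a_3\ge0$. Write $y/\rho_\ell=v+se$ with $s>0$ and $\|e\|=1$. Then

$$\big\langle y-\rho_\ell^2(a_1\nabla\sigma_v+a_2\nabla\beta_v+a_3\nabla\chi_v),\,e\big\rangle\ \ge\ \rho_\ell\big(s-6-a_2\beta'(s)-a_3\chi'(s)\big).$$

The right-hand side is at least $1$ in each of two situations:

- (i) $a_3=1$ and $\sigma_v(y)<1$, since then $s>1$;
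- (ii) $a_2=1$ and $0<\sigma_v(y)<1$, since then $1<s<2$.

Situation (i) proves the claim for $\ell=0$. For $\ell\ge1$ we use induction and the formulas

$$
\begin{aligned}
\nabla_x(g+\lambda\gamma)&=(1-\sigma_v)(\nabla g_1+\rho_\ell^2\chi_v\nabla\gamma_1)+\sigma_v(\nabla g_2+\rho_\ell^2\chi_w\nabla\gamma_2),\\
\nabla_y(g+\lambda\gamma)&=(\bar D+A_2-A_1)\nabla\sigma_v+\rho_\ell^2\nabla\beta_v+\rho_\ell^2(1-\sigma_v)\gamma_1\nabla\chi_v,\\
\nabla_z(g+\lambda\gamma)&=\lambda\nabla\sigma_w+\rho_\ell^2\sigma_v\gamma_2\nabla\chi_w .
\end{aligned}
$$

All coefficients are non-negative because $A_1\le\bar D$. At a point with $\sigma_w<1$ we distinguish three cases.

1. If $0<\sigma_v<1$, then (ii) applies to the block $y$.
2. Let $\sigma_v=0$. If $\gamma_1<1$, the induction hypothesis with multiplier $\rho_\ell^2\chi_v(y)$ applies to the block $x$. If $\gamma_1=1$, then (i) applies to $y$.
3. Let $\sigma_v=1$. If $\gamma_2<1$, the induction hypothesis with multiplier $\rho_\ell^2\chi_w(z)$ applies to $x$. If $\gamma_2=1$, then (i) applies to $z$. ∎

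We order the keys recursively. The keys of $(g_1,\gamma_1)$ come first, then $v$, then the keys of $(g_2,\gamma_2)$, and finally $w$. This gives a list $v_1,\dots,v_I$ with $I\le3\cdot2^q$ that contains $2^q$ keys of level $0$. By Lemma 4.1(b),

$$\|\nabla f(x)\|<1\quad\Longrightarrow\quad x\text{ hits }v_I. \tag{3}$$

Let $f^{(i)}$ be obtained from the formula for $f$ by replacing $\sigma_{v_j}$ and $\beta_{v_j}$ for $j\ge i$, as well as $\chi_{v_j}$ for $j>i$, by zero. Then $f^{(i)}$ depends only on $v_1,\dots,v_i$. The next lemma shows that the keys become visible one at a time, and that the signal of a key of level $0$ cannot be amplified.

**Lemma 4.2.**

*(a) $f=f^{(i)}$ near every point that hits none of $v_i,\dots,v_I$.*

*(b) If $v_i$ has level $0$, then $f^{(i)}=\bar f^{(i)}-\psi_i$, where $\bar f^{(i)}$ depends only on $v_1,\dots,v_{i-1}$, and $|\psi_i|\le C$ and $\|\nabla\psi_i\|\le C$ everywhere. For $i>1$, the function $\psi_i$ vanishes near every point that does not hit $v_{i-1}$.*

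*Proof.* When the recursion (2) is unfolded, each $\chi_{v_j}$ occurs exactly once. We claim that for $j>1$ it is multiplied by $\sigma_{v_{j-1}}$. For the keys $v$ and $w$ in (2), this factor is $\gamma_1$ or $\gamma_2$. A key of level $0$ other than $v_1$ is the first key of the second pair at some node of the recursion. Its predecessor is the key $v$ of that node, and $A_2$ is multiplied by $\sigma_v$. This proves the claim, and (a) follows.

In (b), let $\psi_i$ be the term containing $\chi_{v_i}$. It is the product of $\chi_{v_i}$ and at most one factor $\sigma_v$ from each level. If $i>1$, one of these factors is $\sigma_{v_{i-1}}$. The factors take values in $[0,1]$, so $|\psi_i|\le E$ and $\|\nabla\psi_i\|\le C\sum_{\ell\ge0}\rho_\ell^{-1}\le C$. ∎

### 4.2 A Lower Bound for Arbitrary Noise

For a random vector or matrix $\xi$ and $a>0$, define the *capacity*

$$\mathcal C_\xi(a):=\inf_\mu\ \sup_{\|w\|_F\le a}\ {\rm KL}\big({\rm law}(\xi+w)\,\big\|\,\mu\big)\in(0,\infty],$$

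where $\mu$ ranges over probability measures and KL is the Kullback–Leibler divergence. The capacity bounds the information that one observation carries about a signal of size $a$.

We use three standard facts.

- **(F1)** There are an absolute constant $c_K>0$ and a subspace of $\mathbb R^n$ of dimension $\lfloor n/2\rfloor$ on which $\|x\|_1\ge c_K\sqrt n\,\|x\|$ [25].
- **(F2)** If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $\|e\|=1$, then $\mathbb P(\langle u,e\rangle\ge a)\le\exp(-ka^2/2)$ for $0\le a<1$ [26].
- **(F3)** For probability measures $\mathbb P_0,\mathbb P_1$ and an event $A$, we have $\mathbb P_1(A)\log(1/\mathbb P_0(A))\le{\rm KL}(\mathbb P_1\|\mathbb P_0)+\log2$. This follows from the data processing inequality [27].

An *algorithm* chooses its evaluation points and its output as measurable functions of the previous answers and of internal randomness. It may know the distributions of $\zeta$ and $\Xi$.

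**Theorem 4.3.** *There is an absolute constant $C_1$ with the following property. Let Assumption 2 hold, and let $\zeta$ and $\Xi$ in (1) have arbitrary distributions. Set*

$$T:=\frac{\Gamma L}{\delta^2},\qquad\mathcal C:=\mathcal C_\Xi(C_1\delta)+\mathcal C_\zeta\Big(\frac{C_1\delta^2\log^2T}L\Big).$$

*Suppose that $T\ge C_1$ and that $Q$ is a positive integer with*

$$Q\le\frac T{C_1\log^3T}\,\max\Big(1,\frac n{\mathcal C}\Big)\qquad\text{and}\qquad n\ge C_1\log T\,\log(QT).$$

*Then for every algorithm that uses at most $Q$ evaluations, there is a problem satisfying Assumption 1 on which its output has $\Psi\le\delta$ with probability at most $1/4$. One can take $\omega(z)=z_1$ and $F\in C^\infty$.*

*Proof.* We show that each key of level $0$ is likely to delay the algorithm by about $n/\mathcal C$ evaluations.

*Step 1: the instance.* For a level $q$ fixed below, let $n_0:=\lfloor n/4\rfloor$ and $n_1:=\lfloor n/(8q)\rfloor$. Then $\dim X_q\le n/2$, so there is a linear isometry $U$ from $X_q$ into the subspace in (F1). Let $f$ be a hard function of level $q$ whose keys are independent and uniform on their spheres. By Lemma 4.1(a), $\|\nabla^2f\|\le\bar M:=Cq^2$. Define

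$$a:=\frac{2\delta}{c_K},\qquad R:=\frac{a\bar M}L,\qquad F_1(x):=aR\,f(U^{\rm T}x/R),\qquad F:=(F_1,0,\dots,0).$$

Then $F'$ is $L$-Lipschitz, and $\phi(0)-\inf\phi\le aRD_q\le C'\delta^2q^32^q/L$ for an absolute constant $C'\ge1$. We choose the largest $q$ with $C'q^32^q\le T$. Assumption 1 then holds, and

$$1\le q\le\log_2T,\qquad2^q\ge\frac T{C\log^3T}.$$

Assumption 2 and (F1) give

$$\Psi(x)\ge\|\nabla F_1(x)\|_1/\sqrt n\ge2\delta\,\|\nabla f(U^{\rm T}x/R)\|.$$

We say that $x\in\mathbb R^n$ hits a key if $U^{\rm T}x/R$ does. By (3), every point with $\Psi\le\delta$ hits $v_I$.

A fixed point can hit a key only if the angle between the key and the corresponding block of the point is at most $30^\circ$. By (F2), this has probability at most $\exp(-n_0/3)$ for a key of level $0$, and at most $\exp(-n_1/3)$ for any key.

*Step 2: the stages.* We may assume that the algorithm makes exactly $Q$ evaluations. We regard its output as point number $Q+1$. Let $\tau_i$ be the index of the first point that hits one of $v_i,\dots,v_I$, with $\tau_i=\infty$ if there is none. Set $\tau_0:=1$, so that $\tau_0\le\tau_1\le\dots\le\tau_I$.

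Let $N:=\lfloor n_0/(200\,\mathcal C)\rfloor$, which may be zero. We claim that

$$\mathbb P\big(\tau_i\le\min(Q+1,\ \tau_{i-1}+N)\big)\le\tfrac18\qquad\text{for every key }v_i\text{ of level }0. \tag{4}$$

Fix such an $i$. In an *auxiliary run*, we replace $f$ by $f^{(i)}$ and keep the noise and the internal randomness. By Lemma 4.2(a), the two runs produce the same points up to and including index $\tau_i$.

Let $\tau'$ be the index of the first point of the auxiliary run that hits $v_{i-1}$, with $\tau'=1$ if $i=1$. Then $\tau_{i-1}\le\tau'$. Indeed, either $\tau'>\tau_i$, or point number $\tau'$ is common to both runs. The event in (4) therefore implies that one of the following occurs in the auxiliary run:

- some point hits a key $v_j$ with $j>i$;
- one of the first $\min(Q+1,\tau'+N)$ points hits $v_i$. We call this event $A$.

The auxiliary run is independent of the keys $v_j$ with $j>i$. The first event thus has probability at most $(Q+1)I\exp(-n_1/3)$. By the condition on $n$, this is at most $1/16$.

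*Step 3: the information in one stage.* We stop the auxiliary run once it has chosen point number $\min(Q+1,\tau'+N)$. By Lemma 4.2(b), each of its answers is the sum of three parts: the scaled value and gradient of $\bar f^{(i)}$, a signal coming from $\psi_i$, and the noise. The signal is zero before index $\tau'$. At all times it has size at most $CaR\le C_1\delta^2\log^2T/L$ in the value and at most $Ca\le C_1\delta$ in the Jacobian.

Define a *reference run* as follows. In the answers with indices $\tau',\dots,\tau'+N-1$, replace signal plus noise by a fresh draw from a product measure $\mu_\zeta\otimes\mu_\Xi$. If $N\ge1$, then $\mathcal C<\infty$, and we can choose this measure so that the divergence of signal plus noise from it is always at most $2\mathcal C$.

Let $\mathbb P_1$ and $\mathbb P_0$ be the joint laws of the keys and the stopped run for the auxiliary and the reference run, respectively. The conditional laws of the answers differ in at most $N$ evaluations. The chain rule therefore gives

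$${\rm KL}(\mathbb P_1\|\mathbb P_0)\le n_0/100 .$$

Under $\mathbb P_0$, the points are independent of $v_i$. Hence $\mathbb P_0(A)\le(Q+1)\exp(-n_0/3)\le\exp(-n_0/4)$, and (F3) yields

$$\mathbb P_1(A)\le\frac{n_0/100+\log2}{n_0/4}\le\frac1{16}.$$

This proves (4).

*Step 4: counting.* We have $N+1\ge\max(1,n_0/(200\,\mathcal C))$. For large $C_1$, the condition on $Q$ thus implies $Q\le2^{q-1}(N+1)$.

If the output has $\Psi\le\delta$, then $\tau_I\le Q+1$, so the differences $\tau_i-\tau_{i-1}$ sum to at most $Q$. At most $2^{q-1}$ of them exceed $N$. The event in (4) therefore occurs for at least $2^{q-1}$ of the $2^q$ keys of level $0$. By Markov's inequality, this has probability at most $1/4$.

This probability is an average over the keys, so the bound also holds for some fixed choice of them. ∎

### 4.3 Optimal Complexity Theorem

To apply Theorem 4.3, we need the capacities of the two noise models.

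**Lemma 4.4.** *Let $0<\tau\le1$ and $np\ge2$.*

*(a) For entrywise noise, $\mathcal C_\Xi(\tau\varepsilon_{F'})\le17\,np\,h(\tau)\log(20B\sqrt{np}/\tau^2)$.*

*(b) For ball noise, $\mathcal C_\Xi(\tau\varepsilon_{F'})\le4\max(\sqrt{np}\,\tau,\ np\,\tau^2)$.*

The proof is given in Appendix B.

Let $\mathcal N(\delta,n)$ be the least number of evaluations with which some algorithm reaches $\Psi\le\delta$ with probability at least $1/2$ on every problem satisfying Assumption 1. We write $\tilde\Theta$ for equality up to constants and powers of $\log(n/\delta)$.

**Theorem 4.5.** *Fix $\Gamma,L,\varepsilon_F,\varepsilon_{F'},B$, and $p$. Let Assumption 2 hold, and let $\zeta$ be uniform on the ball of radius $\varepsilon_F$. There are $\delta_0,C_2>0$ such that, for all $\delta\le\delta_0$ and $n\ge C_2\log^2(1/\delta)$,*

$$\mathcal N(\delta,n)=\begin{cases}\tilde\Theta\big(\delta^{-2}/h(\delta)\big)&\text{for entrywise noise},\\[2pt] \tilde\Theta\big(\min(\sqrt n\,\delta^{-3},\ \delta^{-4})\big)&\text{for ball noise}.\end{cases}$$

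*All constants depend only on the fixed parameters, and in particular not on $\varrho$. Algorithm 1 attains both bounds.*

*Proof.* For the upper bounds we apply Theorem 3.5 with $\eta=1/2$. By Lemma 3.1, multiplying the argument of $h$ by a constant changes $h$ by at most a constant factor. In both models, $N_\delta=\Omega(\delta^{-1})$ and $N_\delta=O(\delta^{-2})$. Hence every term in Theorem 3.5 is $O(\delta^{-2}N_\delta)$.

For the lower bounds, $T$ is of order $\delta^{-2}$. Taking $\mu$ uniform on the ball of radius $\varepsilon_F+a$ shows that $\mathcal C_\zeta(a)\le p\log(1+a/\varepsilon_F)$. The function values therefore contribute $O(\delta^2\log^2(1/\delta))=O(n\delta^2)$ to $\mathcal C$. Lemma 4.4 and $h(\delta)\ge\delta^2/5$ now give

$$\frac n{\mathcal C}=\Omega\Big(\frac1{h(\delta)\log(n/\delta)}\Big)\qquad\text{and}\qquad\frac n{\mathcal C}=\Omega\Big(\min\Big(\frac{\sqrt n}\delta,\frac1{\delta^2}\Big)\Big)$$

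in the two models. We apply Theorem 4.3 with the values of $Q$ that these estimates permit. Since $Q=O(\delta^{-4})$, its condition on $n$ holds for large $C_2$. ∎

**Interpretation of Theorem 4.5.** The noise level and the variance do not determine the complexity. Uniform entries and ball noise, the two distributions used in [1], obey the same bound, and their covariance matrices agree up to a factor of three. For $n\ge\delta^{-2}$ their complexities are nevertheless $\delta^{-3}$ and $\delta^{-4}$. The densities proportional to $(1-s^2)^a$ realize every exponent in between, as we show in Appendix B.

The lower bound uses a smooth objective. Neither the kinks of $\omega$ nor ignorance of the density therefore costs more than logarithmic factors.

Theorem 4.3 has further consequences for smooth problems.

- Ball noise in high dimension requires $\Omega(\delta^{-4}/\log^3(1/\delta))$ evaluations. The bound of [10] thus persists, up to logarithms, for almost surely bounded noise. This question was raised there.
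- The same bound holds for isotropic Gaussian noise with $\mathbb E\|\Xi\|_F^2=\varepsilon_{F'}^2$ and every $n\ge C_2\log^2(1/\delta)$, because then $\mathcal C_\Xi(a)\le np\,a^2/(2\varepsilon_{F'}^2)$.
- Without noise we have $\mathcal C=\infty$, and $\Omega(T/\log^3T)$ evaluations are needed in dimension $O(\log^2T)$. This complements the faster methods that exist on compact domains of fixed dimension [28].

## 5 Conclusion

We have determined the evaluation complexity of (P), up to logarithmic factors, for ball noise and for every bounded unimodal entrywise noise density. Successive linear programming attains it once sample means are replaced by estimators that use the shape of the distribution. The lower bound applies to arbitrary distributions through their capacity.

The results require noise that is redrawn at each evaluation from a distribution that does not depend on $x$. For systematic errors, a critical region as in [1] is unavoidable. Algorithm 1 also needs the constants $L$ and $\Gamma$, and we have not tested it numerically. The exact logarithmic factors, the dependence on $p$, and the complexity in dimensions below $\log^2(1/\delta)$ remain open.

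## A Proofs

*Proof of Lemma 3.1.* Evenness follows by translation. By unimodality, $\sqrt\varrho=\int_0^\infty\mathbf 1_{I_a}\,da$ for nested intervals $I_a$. Therefore

$$1-\tfrac12h(s)=\int\sqrt{\varrho\,\varrho_s}=\iint|I_a\cap(I_{a'}+s)|\,da\,da' .$$

For nested intervals, the overlap is nonincreasing in $s\ge0$. Hence $h$ is nondecreasing there.

The triangle inequality for $H$ gives $\sqrt{h(s)}\le\lceil|s|/\tau\rceil\sqrt{h(\tau)}$, which is the first estimate. Taking $s=2$ yields $2=h(2)\le9h(\tau)/\tau^2$. Finally, the function $\varrho$ has total variation at most $2B$, so $h(\tau)\le\int|\varrho-\varrho_\tau|\le2B\tau$. ∎

*Proof of Lemma 3.2.* Only the enclosing ball needs to be considered. Scale so that $\varepsilon_{F'}=1$ and let $\nu:=np$, so that $r\sqrt\nu\le1$. Let $\xi_1$ be one coordinate of $\Xi$. Its density is symmetric and unimodal, and $\mathbb E\xi_1^2\le1/\nu$. Hence $\mathbb P(|\xi_1|\le2/\sqrt\nu)\ge3/4$, and unimodality gives

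$$\mathbb P(|\xi_1|\le r/2)\ge\epsilon:=\tfrac3{16}r\sqrt\nu .$$

An observation falls outside the unit ball centered at $F'(x)+w$ with probability $\mathbb P(|\xi_1|\le\|w\|_F/2)$. This is at least $\epsilon$ if $\|w\|_F\ge r$.

Complements of balls in $\mathbb R^\nu$ have VC dimension $\nu+1$. By the $\epsilon$-net theorem [29], a sample of size $C\epsilon^{-1}(\nu\log(1/\epsilon)+\log(1/\eta'))$ meets every such complement of probability at least $\epsilon$, except with probability $\eta'$. Our sample has at least this size. All observations lie in the unit ball around $F'(x)$, so they also lie in the unit ball around $J$. It follows that $\|J-F'(x)\|_F<r$. ∎

*Proof of Lemma 3.3.* Fix an entry, and let $\theta_0$ and $\theta$ be its true values at $x_0$ and $x$, in the units of Section 2. Since $3t\varepsilon_{F'}=r$, it suffices to estimate each entry to accuracy $3t$. Lemma 3.1 gives $m\le10\Lambda/t^2$ and $b\le t$.

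*Calibration.* Let $\pi$ be the law of $\lfloor Z_1/b\rfloor$. It is supported on at most $S:=204Bm$ consecutive integers. We have $H^2\le{\rm KL}$, and the method of types [27] gives

$$\mathbb P\big({\rm KL}(\hat\pi\|\pi)>\epsilon\big)\le(M+1)^S\exp(-M\epsilon).$$

We apply this with $\epsilon=1/(100m)$, and we apply Hoeffding's inequality to $\bar Z$. For large $C_0$, with probability at least $1-2\eta'$,

$$H^2(\pi,\hat\pi)\le\frac1{100m}\qquad\text{and}\qquad|\bar Z-\theta_0|\le t .$$

From now on we fix a calibration with these properties.

*Separation of the shifts.* Let $\bar\varrho$ be obtained by averaging $\varrho_{\theta_0}$ over each bin $[jb,(j+1)b)$. Then $H^2(\varrho_{\theta_0},\bar\varrho)\le\int|\varrho_{\theta_0}-\bar\varrho|\le2Bb$. Write $\pi_j$ and $\hat\pi_j$ for the shifts by $j\in\mathbb Z$, so that $H(\pi,\pi_j)=H(\bar\varrho,\bar\varrho_{jb})$. For $|j|b\ge t$, the monotonicity of $h$ and $mh(t)\ge1$ give

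$$H(\hat\pi,\hat\pi_j)\ge\sqrt{h(t)}-2\sqrt{2Bb}-\frac2{\sqrt{100m}}\ge\tfrac12\sqrt{h(t)} .$$

*One batch.* Let $j^*$ be an integer nearest to $(\theta-\theta_0)/b$, and let $y_i:=\lfloor Y_i/b\rfloor-j^*$. The law of $y_i$ is within total variation distance $Bb$ of $\pi$. The law of $(y_1,\dots,y_m)$ is therefore within distance

$$mBb+\sqrt m\,H(\pi,\hat\pi)\le0.11$$

of $\hat\pi^{\otimes m}$. Under $\hat\pi^{\otimes m}$, Markov's inequality for the square root of the likelihood ratio gives, for $|j|b\ge t$,

$$\mathbb P\Big(\prod_i\hat\pi(y_i-j)\ge\prod_i\hat\pi(y_i)\Big)\le\Big(1-\tfrac12H^2(\hat\pi,\hat\pi_j)\Big)^m\le\exp(-\Lambda/8).$$

Only shifts with $|j|<S$ can have positive likelihood, and $2S\exp(-\Lambda/8)\le0.1$. Under the true law, we thus have $|\hat\jmath-j^*|\,b<t$ with probability at least $3/4$. In that case $|\bar Z+b\hat\jmath-\theta|\le3t$.

By Hoeffding's inequality, the median over $\Lambda$ batches violates this bound with probability at most $\exp(-\Lambda/8)\le\eta'$. A union bound over the entries completes the proof. ∎

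## B Estimations

**Capacity of entrywise noise.** We prove Lemma 4.4(a). In the units of Section 2, the entries $s$ of the signal satisfy $\sum s^2\le np\,\tau^2$. In particular, $|s|\le\sqrt{np}$.

Let $u$ be the uniform density on $[-1-\sqrt{np},\,1+\sqrt{np}]$. We take $\mu$ to be the product measure with marginal density

$$\mu_1:=\frac{\varrho+h(\tau)u}{1+h(\tau)} .$$

Set $V:=20B\sqrt{np}/\tau^2$. By Lemma 3.1, $\varrho_s\le Vh(\tau)u$. Since $\varrho_s$ and $\varrho$ have the same integral,

$${\rm KL}(\varrho_s\|\mu_1)\le h(\tau)+\int\Big(\varrho_s\log\min\Big(\frac{\varrho_s}\varrho,V\Big)-\varrho_s+\varrho\Big).$$

Where $\varrho_s\le4\varrho$, the inequality $x\log x-x+1\le(x-1)^2$ bounds the integrand by $9(\sqrt{\varrho_s}-\sqrt\varrho)^2$. Where $\varrho_s>4\varrho$, the integrand is at most $\varrho_s\log V\le4(\sqrt{\varrho_s}-\sqrt\varrho)^2\log V$. As $4\log V\ge9$, we obtain

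$${\rm KL}(\varrho_s\|\mu_1)\le h(\tau)+4h(s)\log V .$$

By Lemma 3.1, $\sum h(s)\le h(\tau)\sum(1+|s|/\tau)^2\le4np\,h(\tau)$. Summing over the entries proves the claim. ∎

**Capacity of ball noise.** We prove Lemma 4.4(b). Let $\varepsilon_{F'}=1$, $\nu:=np$, and $\|w\|_F\le\tau$. For $\lambda\ge\nu$, let $\mu$ have density proportional to $\exp(-\lambda(\|y\|_F^2-1)_+)$. Its normalizing constant, divided by the volume of the unit ball, is

$$\int_0^\infty\lambda\exp(-\lambda s)(1+s)^{\nu/2}\,ds\le\frac\lambda{\lambda-\nu/2}\le1+\frac\nu\lambda .$$

Consequently,

$${\rm KL}\big({\rm law}(\Xi+w)\,\|\,\mu\big)\le\frac\nu\lambda+\lambda\,\mathbb E\big(\|\Xi+w\|_F^2-1\big)_+ .$$

We have $\|\Xi+w\|_F^2-1\le A-W$, where

$$A:=2\big|\langle\Xi/\|\Xi\|_F,\,w\rangle\big|+\tau^2,\qquad W:=1-\|\Xi\|_F^2 .$$

These variables are independent, and $W\ge0$ has density at most $\nu/2$. There are two cases.

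1. If $\nu\tau^2\le1$, then $\mathbb E(A-W)_+\le\frac\nu4\mathbb EA^2\le\frac\nu4(8\tau^2/\nu+2\tau^4)\le3\tau^2$. The choice $\lambda=\sqrt\nu/\tau$ gives the bound $4\sqrt\nu\,\tau$.
2. If $\nu\tau^2>1$, then $\mathbb E(A-W)_+\le\mathbb EA\le2\tau/\sqrt\nu+\tau^2\le3\tau^2$. The choice $\lambda=\nu$ gives the bound $4\nu\tau^2$. ∎

**Hellinger moduli of the examples.** For the uniform density, $h(\tau)=\tau$ for $\tau\le2$. Now let $\varrho\propto(1-s^2)^a$ with $a>0$. At a small distance $u$ from an endpoint, $\sqrt\varrho$ is of order $u^{a/2}$ and its derivative is of order $u^{a/2-1}$. Points within $2\tau$ of an endpoint contribute a term of order $\tau^{1+a}$ to $h(\tau)$. The remaining points contribute a term of order $\tau^2\int_\tau^1u^{a-2}\,du$. Thus $h(\tau)$ is of order $\tau^{1+a}$ for $a<1$, of order $\tau^2\log(1/\tau)$ for $a=1$, and of order $\tau^2$ for $a>1$.
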